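# THE LEAST RISK OF NORMALIZING A DENSITY ESTIMATOR FROM FINITELY MANY OF ITS VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the losses $L_\alpha(g,f)=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha$, $\alpha\ge1$, Rubin and Chen showed that dividing a nonnegative estimator by its mass increases the risk by at most a constant factor. We study normalization when the estimator is a black box and each value of the output may use only $q$ of its values. Over any class of densities on $[0,1)$ closed under rearrangement, the least possible additive error is exactly $\sup_f E|1-\bar Y_q^{1/\alpha}|^\alpha$, where $\bar Y_q$ is the mean of $f$ at $q$ independent uniform points. No fixed number of preliminary evaluations or observations reduces it. We also find the optimal order for uniformly smooth inputs bounded away from zero, when no observations are used. Finally, under the SXDH assumption of cryptography, we construct models in which an efficient estimator has exponentially small risk, while every efficient estimator that is a density for every sample has maximum risk tending to 2.

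AMS 2020: 62G07, 65C05, 68Q17.

Keywords: bona fide density estimator, Hellinger distance, normalization, query complexity.

## §1. Motivation

Fix $\alpha\ge1$. For nonnegative numbers and functions put

$$\ell(u,v)=|u^{1/\alpha}-v^{1/\alpha}|^\alpha,\qquad L_\alpha(g,f)=\int\ell(g,f),\qquad H_\alpha=L_\alpha^{1/\alpha}.$$

Thus $H_1$ is the $L^1$ distance and $H_2$ is the Hellinger distance. Let $\mu g=g/\int g$. Rubin and Chen (1986) asked for an operation that turns a nonnegative estimator into a density and keeps its rate of convergence. They proved that

$$H_\alpha(\mu g,f)\le2H_\alpha(g,f)\tag{1}$$

for every density $f$, refined the constant, and concluded that the mass constraint may be disregarded when designing estimators.

The operation $\mu$ needs the exact value of an integral, as does the correction of Gajek (1986). For the estimator of Terrell and Scott (1980), or the self-normalized models of Andreas et al. (2015), values are easy to compute, but there is generally no convenient formula for the mass. Division by a numerical approximation only gives another function that is not a density. We ask how much of (1) survives if the output must be computed from finitely many values of $g$.

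Unless stated otherwise, functions are finite, nonnegative and Borel on $[0,1)$. By homogeneity of $\ell$ and measure isomorphism, any atomless reference probability on a Euclidean space can replace Lebesgue measure.

**Definition:** A *$q$-point operation* $T$ has two stages.

(a) In the *preparation* it draws a random seed, receives $m$ independent observations from the unknown density, and evaluates $g$ at $Q$ sequentially chosen points.

(b) Given $x$ and the record of the preparation, it evaluates $g$ at $x$ and at $q-1$ further sequentially chosen points, and returns $Tg(x)\in[0,\infty)$.

The numbers $m$ and $Q$ are arbitrary but finite, and do not depend on $g$. The rules are Borel and defined for all possible answers. Their running time is unrestricted.

For a density $f$ and independent uniform $U_1,\dots,U_q$, let

$$\Delta_q(f)=E\,\ell\Big(1,\frac{f(U_1)+\dots+f(U_q)}q\Big).\tag{2}$$

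A *rearrangement* of $f$ is a function with the same distribution of values. We shall prove the following.

> There is a $q$-point operation that always returns a density and satisfies (1), in $\alpha$-th mean, with an additional term arbitrarily close to $\Delta_q(f)^{1/\alpha}$. Conversely, every $q$-point operation has inputs arbitrarily close to a rearrangement of $f$ on which, with probability arbitrarily close to one, the output either is not a density or has loss at least $\Delta_q(f)$, less an arbitrarily small amount.

Section 2 gives the operation and Section 3 the converse. The inputs used in the converse are rough, and the operation sees only their values. Section 4 therefore treats smooth inputs. Section 5 treats, under a cryptographic assumption, arbitrary efficient estimators with full access to the data.

Without a limit on computation, (1) shows that normalization costs at most a constant factor. Han, Jiao and Weissman (2015) showed that the factor 2 does occur in minimax $L^1$ risk. The closest work involving evaluations concerns the approximation of $\int g$: see Chatterjee and Diaconis (2018) for importance sampling, whose mean absolute error is (2) with $\alpha=1$, and Block and Shetty (2026) for general methods. Such bounds do not give our converse, because our inputs already have mass as close to 1 as we please, and $Q$ may be far larger than $q$.

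Dividing a statistic by its average over exchangeable copies is a known way to obtain expectation one; see Wang and Ramdas (2022) and Dombowsky, Engelhardt and Ramdas (2026). Section 2 arranges this device so that the mass is one for every seed. The main contribution is the lower bounds.

## §2. An Inequality for a q-Point Operation

We use the facts that $H_\alpha$ satisfies the triangle inequality and that

$$\ell(u,v)\le|u-v|\le\alpha\max(u,v)^{1-1/\alpha}\ell(u,v)^{1/\alpha}.\tag{3}$$

Also, $\ell$ is jointly convex. Indeed it is continuous and homogeneous of degree one, and the derivative $\operatorname{sgn}(u-1)|1-u^{-1/\alpha}|^{\alpha-1}$ of $\ell(u,1)$ is nondecreasing.

**Proposition 1:** For every $q\ge1$ and $\epsilon>0$ there is a $q$-point operation $\mu_q$, with $m=Q=0$ and not depending on $\alpha$, such that $\mu_qg$ is a density for every $g$ and every seed. For every density $f$ and nonnegative estimator $f_n$,

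$$\big(EL_\alpha(\mu_qf_n,f)\big)^{1/\alpha}\le2\big(EL_\alpha(f_n,f)\big)^{1/\alpha}+\big((1+\epsilon)\Delta_q(f)\big)^{1/\alpha}.\tag{4}$$

**Proof:** Cut $[0,1)$ into $N$ equal cells, numbered $0,\dots,N-1$, where $q$ divides $N$. The seed consists of a uniformly random partition of the cells into groups of size $q$, and of independent uniform shifts $\theta_0,\dots,\theta_{N-1}$. For a group $J$ and $u\in[0,1)$, call

$$\big\{(j+((u+\theta_j)\bmod1))/N:\ j\in J\big\}$$

a block. The blocks partition $[0,1)$. Write $\bar h(x)$ for the mean of $h$ on the block containing $x$, so that $\int\bar h=\int h$. Define $\mu_qg=g/\bar g$ where $\bar g>0$, and $\mu_qg=1$ elsewhere. Its mean on every block is 1, so it is a density.

By homogeneity, the mean of $\ell(\mu_qg,g)$ on a block is $\ell(1,\bar g)$. By convexity, $H_\alpha(\bar g,\bar f)\le H_\alpha(g,f)$. Hence

$$H_\alpha(\mu_qg,f)\le H_\alpha(1,\bar g)+H_\alpha(g,f)\le H_\alpha(1,\bar f)+2H_\alpha(g,f).$$

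For fixed $u$, the block of a randomly chosen group is distributed as $\{U_1,\dots,U_q\}$ conditioned on lying in distinct cells. For large $N$ this condition has probability at least $1/(1+\epsilon)$, and then $EL_\alpha(1,\bar f)\le(1+\epsilon)\Delta_q(f)$. Minkowski's inequality gives (4), q.e.d.

**Proposition 2:** (a) If $f$ is bounded, $v=\int f^2-1$, and $Z$ is standard normal, then

$$\lim_{q\to\infty}q^{\alpha/2}\Delta_q(f)=\alpha^{-\alpha}v^{\alpha/2}E|Z|^\alpha.$$

(b) If $K\ge1$ and $B$ is binomial $(q,1/K)$, then

$$\max_{f\le K}\Delta_q(f)=E\,\ell(1,KB/q).\tag{5}$$

This tends to 2 as $q/K\to0$.

**Proof:** Part (a) follows from the central limit theorem and the delta method. Uniform integrability comes from (3) and Hoeffding's inequality.

For (b), replace each $f(U_i)$ by a variable with values $0,K$ and conditional mean $f(U_i)$. By convexity this cannot decrease (2). Equality holds for $f=K1_{[0,1/K)}$. If $q\le K$, separating the cases $B=0$ and $B\ge1$ shows that (5) lies between $(1-1/K)^q+(1-(q/K)^{1/\alpha})^\alpha$ and 2, q.e.d.

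## §3. The Matching Lower Bound

**Theorem 3:** Let $T$ be a $q$-point operation, $f$ a density, and $\delta>0$. There are a rearrangement $f'$ of $f$ and a nonnegative step function $g$ with $\int|g-f'|\le\delta$ such that, when the observations come from $f'$,

$$P\Big\{\int Tg=1\ \text{ and }\ L_\alpha(Tg,f')\le\Delta_q(f)-\delta\Big\}\le\delta.\tag{6}$$

The proof needs four lemmas. The first handles operations that are exact on a whole product set of inputs. The others show that exactness with a fixed positive probability produces such a set.

Let $f_0$ be a density with finitely many values. Let $\rho$ be the law of $f_0(U_1)$, $\Sigma$ its support, $\rho_*$ its smallest atom, and $K=\max\Sigma$. For $\sigma\in\Sigma^N$, let $g_\sigma$ equal $\sigma_i$ on the $i$-th of $N$ equal cells. Give $\sigma$ the law $\rho^N$. A *subcube* is a subset of $\Sigma^N$ obtained by fixing some coordinates, the others being *free*. An operation is *plain* if it has no preparation, and in particular no seed.

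**Lemma 4:** Let $T$ be a plain $q$-point operation and $C$ a subcube fixing $R\le N-q$ coordinates. If $\int Tg_\sigma=1$ for all $\sigma\in C$, then

$$\big(E[L_\alpha(Tg_\sigma,g_\sigma)\mid C]\big)^{1/\alpha}\ge\Delta_q(f_0)^{1/\alpha}-(KR/N)^{1/\alpha}.$$

**Proof:** Condition on $C$ and take $x$ uniform, independent of $\sigma$. List the free cells visited in computing $Tg_\sigma(x)$ in order of first visit, beginning with the cell of $x$ if it is free. Complete the list to length $q$ with the unvisited free cells of lowest index. Let $Y=(Y_1,\dots,Y_q)$ be the values on these cells.

Each new cell is chosen before its value is seen. Thus $Y$ has law $\rho^q$ and is independent of $x$. Moreover $Tg_\sigma(x)=\tau(x,Y)$ for a fixed function $\tau$. All of this remains true, with the same $\tau$, if the free coordinates are drawn from another law $\rho'$ on $\Sigma$. Therefore

$$E_{\rho'}\tau(x,Y)=1\quad\text{for every }\rho'.\tag{7}$$

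We now use completeness, as in Halmos (1946). Let $\nu$ record how often each element of $\Sigma$ occurs in $Y$. The law of $(x,Y)$ given $\nu$ does not depend on $\rho'$. By (7), the homogeneous polynomial in $\rho'$

$$\sum_zP_{\rho'}(\nu=z)\big(E[\tau\mid\nu=z]-1\big)$$

vanishes on the simplex. Its coefficients are therefore zero, so $E[Tg_\sigma(x)\mid\nu]=1$.

If $x$ is in a free cell, then $g_\sigma(x)=Y_1$. Hence $E[g_\sigma(x)\mid\nu]$ differs from the mean $\bar Y$ by at most $KR/N$. Jensen's inequality gives

$$E\,\ell\big(Tg_\sigma(x),g_\sigma(x)\big)\ge E\,\ell\big(1,E[g_\sigma(x)\mid\nu]\big).$$

Since $E\ell(1,\bar Y)=\Delta_q(f_0)$, Minkowski's inequality and (3) finish the proof, q.e.d.

An *$r$-refinement* of $C$ is a subcube of $C$ fixing at most $r$ further coordinates. The next lemma is a density increment argument of a familiar kind; compare Göös et al. (2016).

**Lemma 5:** Given $\eta>0$, $0<\epsilon\le1/2$ and $r$, there is $R$, independent of $N$, with the following property. If $P(S)\ge\eta$, then some subcube $C$ fixing at most $R$ coordinates satisfies $P(S\mid C)\ge\eta$ and

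$$P(S\mid C')\ge(1-\epsilon)P(S\mid C)\quad\text{for every $r$-refinement $C'$ of $C$.}\tag{8}$$

**Proof:** Start with $C=\Sigma^N$. Suppose $C'$ violates (8). Since $P(C'\mid C)\ge\rho_*^r$, another assignment of the same coordinates gives a subcube $C''$ with

$$P(S\mid C'')\ge(1+\epsilon\rho_*^r)P(S\mid C).$$

Replace $C$ by $C''$. This can happen at most $\log(1/\eta)/\log(1+\epsilon\rho_*^r)$ times, q.e.d.

We shall use the following theorem of Razborov and Viola (2013); see also Meka, Nguyen and Vu (2016, Theorems 1.3 and 1.6).

> For each $d\ge1$ there are numbers $\omega_d(j)\to0$ as $j\to\infty$ with this property. A real multilinear polynomial of degree $d$ in independent fair signs, having nonzero coefficients on $j$ pairwise disjoint sets of size $d$, vanishes with probability at most $\omega_d(j)$.

**Lemma 6:** Given $\eta>0$, there is $r\ge q$, depending only on $q,\rho,\eta$, with the following property. Let $F$ be a real function on a subcube $C$ that is a sum of functions of at most $q$ coordinates each. If $P(F=0\mid C')\ge\eta/2$ for every $r$-refinement $C'$ of $C$, then $F\equiv0$ on $C$.

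**Proof:** Fix $y_0\in\Sigma$. A function of the free coordinates has a unique expansion $\sum_IF_I$, where $F_I$ depends only on $\sigma_I$ and vanishes when some coordinate in $I$ equals $y_0$. Its degree $d$ is the largest $|I|$ with $F_I\not\equiv0$. Call the sets attaining this maximum *leading*.

We first show that for some $j=j(q,\rho,\eta)$, a function of degree $1\le d\le q$ with $j$ disjoint leading sets vanishes with probability less than $\eta/2$. Generate each $\sigma_i$ by drawing two independent values $\sigma_i^-,\sigma_i^+$ from $\rho$ and selecting one with a fair sign. Given the pairs, the function is a multilinear polynomial of degree at most $d$ in the signs.

For a leading set $I$, the coefficient on $I$ is nonzero if $\sigma_I^-=(y_0,\dots,y_0)$ and $F_I(\sigma_I^+)\ne0$. These events have probability at least $\rho_*^{2q}$ and are independent for disjoint sets. The number that occur thus tends to infinity in probability as $j\to\infty$, uniformly over the functions considered. The quoted theorem now supplies $j$.

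Put $r=q^2j$ and suppose $F\not\equiv0$. Since $P(F=0\mid C)\ge\eta/2$, the function is not constant, and a maximal disjoint family of leading sets has fewer than $j$ members. The union of this family has at most $qj$ elements and meets every leading set. Fix these coordinates at their values at a point where $F\ne0$. The restricted function is not identically zero and has smaller degree.

The hypothesis allows us to repeat this step. After at most $q$ steps, $F$ is a nonzero constant on an $r$-refinement. This is a contradiction, q.e.d.

**Lemma 7:** If $0\le D<\Delta_q(f_0)$, then

$$\epsilon_N:=\sup_TP\Big\{\int Tg_\sigma=1,\ L_\alpha(Tg_\sigma,g_\sigma)\le D\Big\}\to0\quad\text{as }N\to\infty,$$

where the supremum is over plain $q$-point operations.

**Proof:** Suppose that for arbitrarily large $N$ the displayed event $S$ has probability at least $\eta>0$ for some $T$. Take $r$ from Lemma 6, choose $0<\epsilon\le1/2$ with $D/(1-\epsilon)<\Delta_q(f_0)$, and take $C$ from Lemma 5.

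For fixed $x$, the computation of $Tg_\sigma(x)$ partitions $C$ into $q$-refinements on which both $Tg_\sigma(x)$ and $g_\sigma(x)$ are constant. By (8), any nonnegative $W$ that is constant on these pieces satisfies

$$E[W\mid S\cap C]\ge(1-\epsilon)E[W\mid C].$$

Apply this to $Tg_\sigma(x)$ and to $\ell(Tg_\sigma(x),g_\sigma(x))$, and integrate over $x$. We obtain

$$E\Big[\int Tg_\sigma\ \Big|\ C\Big]\le2,\qquad E[L_\alpha(Tg_\sigma,g_\sigma)\mid C]\le\frac D{1-\epsilon}.\tag{9}$$

On $C$ we have $\int Tg_\sigma=\sum_{C'}w_{C'}1_{C'}(\sigma)$, summed over $q$-refinements. Here $w_{C'}$ is the integral of the output on $C'$ over those $x$ for which $C'$ is one of the pieces. It is finite by (9). Lemma 6 therefore applies to $F=\int Tg_\sigma-1$, and the mass is 1 throughout $C$.

The number of coordinates fixed by $C$ is bounded independently of $N$. For large $N$, Lemma 4 contradicts (9), q.e.d.

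**Proof of Theorem 3:** We may assume that $f$ is nondecreasing and that $\delta\le\Delta_q(f)$. Choose $0<\kappa\le\min(1/4,\delta/2)$ so small that $2m\kappa<\delta/2$ and

$$D^{1/\alpha}:=(\Delta_q(f)-\delta)^{1/\alpha}+(2\kappa)^{1/\alpha}<\Delta_q(f)^{1/\alpha}-\kappa^{1/\alpha}.$$

Averaging $f$ over a fine grid gives a nondecreasing step density $f_0$ with $\int|f-f_0|\le\kappa$. By (3) and Minkowski's inequality, $\Delta_q(f_0)^{1/\alpha}\ge\Delta_q(f)^{1/\alpha}-\kappa^{1/\alpha}$. Hence $D<\Delta_q(f_0)$.

Permute the cells so as to sort $g_\sigma$. By the law of large numbers, the sorted function tends to $f_0$ in $L^1$, in probability. Applying the inverse permutation to $f$ gives a rearrangement $f_\sigma$ for which

$$G=\Big\{\sigma:\int|g_\sigma-f_\sigma|\le2\kappa\Big\}$$

has probability tending to one. Let $\pi(\sigma)$ be the probability in (6) for the pair $(g_\sigma,f_\sigma)$.

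For $\sigma\in G$, the event in (6) implies $L_\alpha(Tg_\sigma,g_\sigma)\le D$. Also $\int|\mu g_\sigma-f_\sigma|\le4\kappa$ and $\mu g_\sigma\le2K$. Drawing the observations from $\mu g_\sigma$ instead of $f_\sigma$ thus changes any probability by at most $2m\kappa$. The resulting probability is at most $(2K)^m$ times the probability under uniform observations, which are independent of $\sigma$.

Fix those uniform observations and the seed. The preparation has at most $|\Sigma|^Q$ possible records, and each record defines a plain operation. A union bound gives

$$E[\pi(\sigma)1_G]\le2m\kappa+(2K)^m|\Sigma|^Q\epsilon_N.$$

By Lemma 7, for large $N$ some $\sigma\in G$ has $\pi(\sigma)\le\delta$, q.e.d.

**Corollary 8:** Let $\mathcal F$ be a nonempty class of densities closed under rearrangement, and let $c\ge2$. Consider the numbers $\Delta$ for which some $q$-point operation returns a density almost surely and satisfies

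$$\big(EL_\alpha(Tg,f)\big)^{1/\alpha}\le cH_\alpha(g,f)+\Delta^{1/\alpha}$$

for all $g$ and all $f\in\mathcal F$. Their infimum is $\sup_{f\in\mathcal F}\Delta_q(f)$.

**Proof:** Proposition 1 gives the upper bound. For $f\in\mathcal F$ and $0<\delta<1$, Theorem 3 and (3) give

$$\big((1-\delta)(\Delta_q(f)-\delta)_+\big)^{1/\alpha}\le c\,\delta^{1/\alpha}+\Delta^{1/\alpha}.$$

Let $\delta\to0$, q.e.d.

For $\alpha>1$, the order $q^{-\alpha/2}$ persists even if we ask only for a guaranteed upper bound on the mass.

**Proposition 9:** Let $\alpha>1$, and let $f$ be a density with finitely many values and $v=\int f^2-1>0$. Let $0\le\zeta_q=o(q^{-1/2})$. There are numbers

$$\Gamma_q\sim\Big(\frac{(\alpha-1)v}{e\,\alpha^2q}\Big)^{\alpha/2}$$

with the following property for all large $q$. Suppose a $q$-point operation satisfies $\int Tg\le1+\zeta_q$ for all inputs, seeds and observations. Then for every $\delta>0$ there are a rearrangement $f'$ of $f$ and a step function $g\ge0$ with $\int|g-f'|\le\delta$ and $P\{L_\alpha(Tg,f')\le\Gamma_q-\delta\}\le\delta$.

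**Proof:** Take $f_0=f$, $\alpha'=\alpha/(\alpha-1)$ and $t=\sqrt{(\alpha-1)/(qv)}$. For large $q$ we have $t\le1$ and $tv>\zeta_q$. With $Y$ of law $\rho^q$, put

$$\Lambda=\prod_{i=1}^q(1-t+tY_i),\qquad\Gamma_q=\Big(\frac{tv-\zeta_q}\alpha\Big)^\alpha\big(E\,Y_1\Lambda^{\alpha'}\big)^{1-\alpha}.$$

Taylor's formula gives $E(1-t+tY_1)^{\alpha'}=1+\alpha'/(2q)+O(q^{-3/2})$. Hence $EY_1\Lambda^{\alpha'}\to e^{\alpha'/2}$, which gives the stated asymptotics.

Now fix $q$. Given the seed and the observations, the $\sigma$ producing a given record form a subcube $C_0$. The corresponding plain operation has mass at most $1+\zeta_q$ on $C_0$. By the proof of Theorem 3, it suffices to show that for $D<\Gamma_q$ the event $S=C_0\cap\{L_\alpha(Tg_\sigma,g_\sigma)\le D\}$ has probability tending to zero as $N\to\infty$, uniformly over such operations and subcubes.

Suppose not, and apply Lemma 5 with $r=q$ and $D/(1-\epsilon)<\Gamma_q$. Every 1-refinement of the resulting $C$ meets $S$, so $C\subset C_0$. The second inequality of (9) holds as before.

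Use the notation of Lemma 4 with $\rho'(y)=(1-t+ty)\rho(y)$, a law with mean $1+tv$. By (3) and Hölder's inequality, as $N\to\infty$,

$$\begin{aligned}tv-\zeta_q-o(1)&\le E_{\rho'}\big[g_\sigma(x)-Tg_\sigma(x)\big]\le E\big[\Lambda\,(g_\sigma(x)-Tg_\sigma(x))_+\big]\\&\le\alpha\big(EY_1\Lambda^{\alpha'}+o(1)\big)^{1/\alpha'}\big(E[L_\alpha(Tg_\sigma,g_\sigma)\mid C]\big)^{1/\alpha}.\end{aligned}$$

Thus $\Gamma_q\le D/(1-\epsilon)$, a contradiction, q.e.d.

## §4. Smooth Inputs

Under a uniform smoothness bound the preparation does help, and we can say by how much. For an integer $s\ge1$, let $\mathcal S$ consist of the $C^s$ functions $g$ on $[0,1]^d$ such that $g-1$ and its partial derivatives up to order $s$ are bounded in absolute value by $1/2$. The proof below adapts the control variate and bump constructions of Bakhvalov (1959) for randomized integration.

**Proposition 10:** Consider $q$-point operations with $Q$ preparatory evaluations and $m=0$ that return a density almost surely for each $g\in\mathcal S$. Then

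$$\inf_T\sup_{g\in\mathcal S}\big(EL_\alpha(Tg,\mu g)\big)^{1/\alpha}\asymp(Q+q)^{-s/d}q^{-1/2},$$

with constants depending only on $\alpha,s,d$.

**Proof:** Put $a=(Q+q)^{-s/d}$. Spend the preparation and $\lfloor q/2\rfloor$ further evaluations on a fixed grid. Piecewise polynomial interpolation, truncated to $[1/2,3/2]$, gives $\phi$ with $\sup|g-\phi|=O(a)$. If there are too few points to interpolate, take $\phi=1$.

Apply $\mu_{\lceil q/2\rceil}$ to $g/\phi$, with reference probability $\mu\phi\,dx$, and multiply the output by $\mu\phi$. Multiplying the input by a constant does not change the output. We may thus regard the input as $h=\mu g/\mu\phi$, a density for the reference probability with $\sup|h-1|=O(a)$. By (4), (3) and Hoeffding's inequality, the risk is $O(a^\alpha q^{-\alpha/2})$.

For the lower bound, divide $[0,1]^d$ into $N$ equal cubes, with $48(Q+q)\le N=O(Q+q)$. Let $g_\sigma=1+\sum_i\sigma_i\psi_i$, where the $\sigma_i$ are fair signs and the $\psi_i$ are translates of a smooth bump, one inside each cube. We can arrange that every $g_\sigma\in\mathcal S$ and $\int\psi_i=b/N$, with $b\asymp a$.

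An evaluation reveals at most the sign of one cube. Condition on the seed and on the signs of the $R\le Q$ cubes visited in the preparation. The argument of Lemma 4 gives

$$E[Tg_\sigma(x)\mid\nu]=1,\qquad E[g_\sigma(x)\mid\nu]=1+b(1-R/N)\bar Y+c,$$

where $c$ is a constant and $\bar Y$ is the mean of $q$ fair signs. This mean is symmetric, and its second and fourth moments give $E|\bar Y|\ge(3q)^{-1/2}$. Removing the conditioning, we have

$$E\int|Tg_\sigma-g_\sigma|\ge\frac b{2\sqrt{3q}},\qquad E\int|g_\sigma-\mu g_\sigma|\le\frac b{\sqrt N}\le\frac b{4\sqrt{3q}}.$$

By (3) and Hölder's inequality, the $L^1$ distance between two densities is at most $2\alpha$ times their $H_\alpha$ distance. The lower bound follows, q.e.d.

## §5. Efficient Estimators

We now drop the black box restriction. The sample space is $\{0,1\}^d$ with counting measure, where $d$ is polynomially bounded in a parameter $k$. Equivalently, the densities are histograms on $2^d$ cells.

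Call an estimator *efficient* if it uses polynomially many observations and random bits, and a polynomial size circuit, given these and $x$, computes its value at $x$ to within a factor 2. This is essentially learning with an evaluator in the sense of Kearns et al. (1994).

We use the nonuniform form of a standard assumption; see Groth and Sahai (2008). A quantity is *negligible* if it is $O(k^{-c})$ for every $c$.

**Assumption (SXDH):** For each $k$ there are groups $G_1,G_2,G_T$ of prime order $p\ge2^k$ and a nondegenerate bilinear map $\mathbf e:G_1\times G_2\to G_T$. Elements have unique encodings of polynomial length. Membership, the group operations and $\mathbf e$ are computed by polynomial size circuits. Write $[u]_i$ for the $u$-th power of a fixed generator of $G_i$, and apply this notation entrywise. For $i=1,2$ and independent uniform $u,w,z\in\mathbb F_p$, polynomial size circuits have negligible advantage in distinguishing $[u,w,uw]_i$ from $[u,w,z]_i$.

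**Theorem 11:** Assume SXDH. There are classes $\mathcal F_k$ of strictly positive densities such that, for every $\alpha\ge1$:

(a) an efficient nonnegative estimator based on one observation has $L_\alpha$ risk at most $2\cdot4^{-k}$ throughout $\mathcal F_k$;

(b) every efficient estimator $\hat f$ that is a density for every sample and seed satisfies $\sup_{f\in\mathcal F_k}EL_\alpha(\hat f,f)\to2$ as $k\to\infty$.

**Proof:** Choose $d$ so that $G_2^6\times G_1^3$ is encoded in $\{0,1\}^d$. For a $2\times3$ matrix $A$ over $\mathbb F_p$, let $g_A(x)=1/p$ if $x=([A]_2,[y]_1)$ with $Ay=0$, and let $g_A(x)=0$ otherwise. Its mass is $p^{2-\operatorname{rank}A}$. Let $\mathcal F_k$ consist of the densities

$$f_A=(1-p^{-4})g_A+p^{-4}2^{-d},\qquad\operatorname{rank}A=2.$$

(a) If the observation begins with $[A']_2$ for some matrix $A'$, return $g_{A'}$. Otherwise return 0. This is efficient, because $A'y=0$ exactly when $\prod_j\mathbf e([y_j]_1,[A'_{ij}]_2)=1$ for both rows $i$. With probability at least $1-p^{-4}$ we have $A'=A$. By (3), the risk is at most $2p^{-4}+p^{-4}(p^2+1)\le2p^{-2}$.

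(b) Suppose $\hat f$ uses $n$ observations. Consider the efficient test that builds $\hat f$ from $X_1,\dots,X_n$ and accepts if the computed value of $\hat f(X_{n+1})$ is at least $p^{-3/2}$. Take $a,b,u,w,z,t_i,s_i$ independent and uniform in $\mathbb F_p$, and put

$$A=\begin{pmatrix}-(a+bu)&1&u\\-(aw+bz)&w&z\end{pmatrix}.$$

We compare three experiments.

*Experiment 0.* Let $X_i=([A]_2,[t_i(1,a,b)]_1)$. Unless $z=uw$, the matrix has rank 2 and the $X_i$ form a sample from $g_A$.

*Experiment 1.* Do the same with $z=uw$. The data can be generated from $[u,w,z]_2$, so by SXDH the acceptance probability changes negligibly. Put $c=a+bu$. Now $b,c,u,w$ are independent and uniform, the rows of $A$ are $(-c,1,u)$ and $w(-c,1,u)$, and

$$X_i=\big([A]_2,\ [t_i,\ ct_i-u\,bt_i,\ bt_i]_1\big).$$

*Experiment 2.* In the last display replace $bt_i$ by $s_i$. Make the replacement one index at a time. Given $[b,t_i,s]_1$, where $s$ is either $bt_i$ or uniform, all the data can be generated by choosing $c,u,w$ and the variables of the other indices. By SXDH, the total change in acceptance probability is negligible.

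In Experiment 2, given $A$, the seed and the first $n$ observations, $X_{n+1}$ is uniform on $p^2$ points. Since $\hat f$ has mass one, at most $2p^{3/2}$ points are accepted. So the acceptance probability is at most $2p^{-1/2}$, and it is therefore negligible in Experiment 0 also.

Experiment 0 is within total variation $1/p+(n+1)p^{-4}$ of sampling from $f_A$ with a random $A$ of rank 2. Under this sampling put $V=\sum_x\min(\hat f(x),f_A(x))$. Split the sum into accepted points, other points in the support of $g_A$, and the remainder. This gives

$$EV\le P(\text{accept})+2p^{-1/2}+p^{-4}\to0.$$

Since $\sum_x\max(\hat f,f_A)=2-V$, Minkowski's inequality gives $H_\alpha(\hat f,f_A)\ge(2-V)^{1/\alpha}-V^{1/\alpha}$. The loss between densities is at most 2, so the risk averaged over $A$ tends to 2, q.e.d.

**Remark:** Part (b) uses the requirement that the estimate be a density for every sample. Since $f_A>0$, this is the same as requiring it almost surely. It cannot be weakened to "with high probability", which the estimator in (a) already satisfies.

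Hiding the rank of a matrix in the exponent is a standard device; see Naor and Segev (2009). Wee (2004) gave a related oracle construction of a source that can be sampled and recognized but not compressed. In the hardness result of Pabbaraju et al. (2023), the difficulty lies in approximating the normalizing constant. In Theorem 11 the unnormalized estimator is already exponentially accurate, scale included.

**Conclusion:** Over the densities bounded by a fixed $K>1$, the least additive error of black box normalization with $q$ values is (5). To turn every input of loss at most $r_n\to0$ into a density of risk $O(r_n)$, order $r_n^{-2/\alpha}$ evaluations per point are necessary and sufficient. Over all densities the least additive error is 2 for every finite $q$, which is the largest possible loss between densities.

As $K\to\infty$ with $q/K\to t>0$, the value (5) tends to $E\ell(1,\Pi/t)$, where $\Pi$ is Poisson with mean $t$. Some rounded values are:

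| $t$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|
| 0.01 | 1.980 | 1.801 |
| 0.1 | 1.810 | 1.386 |
| 1 | 0.736 | 0.454 |
| 10 | 0.250 | 0.026 |
| 100 | 0.080 | 0.003 |
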